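\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x^\star}
\newcommand{\col}{\mathrm{col}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Which games admit scalable distributed equilibrium seeking?\\ A converse theorem for generalized aggregators}
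\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed Nash equilibrium seeking scales to large populations when the agents interact through a low-dimensional aggregative variable. We prove the converse. For any family of strongly monotone Lipschitz games with local constraints and uniform constants, four properties are equivalent: every accuracy can be reached in a bounded number of rounds on a bounded-degree network with randomly placed agents; every accuracy can be reached with a bounded number of bits across a bottleneck between two groups of agents; the pseudo-gradients are uniformly approximable by maps with a generalized aggregator $\frac1N\sum_i\phi_i(x_i)$; and the TRADES algorithm of Carnevale et al.\ reaches every accuracy at a linear rate with messages of bounded dimension. All bounds are independent of the number of agents. The result is global and assumes neither symmetry nor a differentiable pseudo-gradient. At fixed accuracy, a protocol with $B$ bits yields an aggregator of dimension $2^{O(B)}$, and a case study shows that the exponential is necessary.
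\end{abstract}

\section{Introduction}

Distributed algorithms for Nash equilibrium (NE) seeking come in two main kinds. In those designed for general games, each agent estimates the strategies of all the others, so the messages grow with the population. In those designed for \emph{aggregative} games, each agent tracks one average, whose dimension does not depend on the number $N$ of agents~\cite{koshal,bianchi}. Scalability is a main reason why the second class is studied so widely.

The standard aggregative variable is the mean strategy. Carnevale, Fabiani, Fele, Margellos and Notarstefano~\cite{source,journal} allow a \emph{generalized aggregator} $\sigma(x)=\frac1N\sum_i\phi_i(x_i)$, with nonlinear and agent-dependent rules $\phi_i$ (cf.~\cite{jensen}). They prove linear convergence of their algorithm, TRADES, and use the added freedom to model voltage support in a distribution grid. This raises the question of how much further one can go. Is there another class of games, unrelated to averages, that some other algorithm solves at a cost independent of $N$?

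We show that there is none, as long as the communication graph is not tailored to the game. If any algorithm solves a family of strongly monotone games scalably, in rounds or in bits, then these games are generalized aggregative games up to an arbitrarily small error, and TRADES solves them too. The model of~\cite{source} thus describes, after closure, the whole scalable class. Affine aggregation rules would not suffice for this statement.

Earlier work addresses other sides of the question. Graphon approximation~\cite{parise} gives low-dimensional descriptions of games whose interaction is already assumed to be a weighted average. Communication lower bounds such as~\cite{hart} exhibit hard games, but do not describe the easy ones. For smooth maps, Abelson~\cite{abelson} bounds communication from below by the rank of a mixed Hessian, and Fally and Ligon~\cite{fally} derive price aggregators from low-rank cross-price effects. Those are exact differential conditions, which an arbitrarily small perturbation can destroy. The closest result in spirit is due to Szegedy~\cite{szegedy}: Boolean functions with bounded communication under every partition of the variables are computed by programs over commutative monoids. It concerns exact computation, and the monoid need not describe an average. Theorems that turn algorithms into linear sketches or parity queries~\cite{lnw,hhl} start from a problem that is already a function of the sum of the inputs. Here no additive structure is given, and only approximate solutions are available.

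Our proof obtains additive structure from randomness. If two strategy profiles are spliced along a random partition of the agents, the result behaves like their midpoint in the space of mixed profiles. A short protocol forces many such splices to be compatible with the game. Since averaging two orthogonal vectors shortens them, an induction on scales shows that only boundedly many directions matter. These directions give the aggregation rules. We also use concentration of measure~\cite{talagrand}, the weak regularity lemma of Frieze and Kannan~\cite{fk}, and a boosting argument in the style of Trevisan, Tulsiani and Vadhan~\cite{ttv}.

\emph{Notation}: $|\cdot|$ is the Euclidean norm (or the cardinality of a set), $\BB$ is the closed unit ball, and $P_X$ is the projection onto $X$. For a stacked vector $v=\col(v_1,\dots,v_N)$ we use the per-agent norm
\[
\norm{v}:=\Big(\frac1N\sum_{i=1}^N|v_i|^2\Big)^{1/2}.
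\]
For $S\subseteq\cI:=\{1,\dots,N\}$, the \emph{splice} $[v,v']_S$ has blocks $v_i$ for $i\in S$ and $v_i'$ for $i\notin S$.

\section{Problem setup and case study}

\subsection{Problem setup}

We consider games in which $N\ge2$ agents solve
\begin{equation}\label{eq:game}
\forall i\in\cI:\quad \min_{x_i\in X_i}\ J_i(x_i,x_{-i})-\theta_i^\top x_i .
\end{equation}
The cost $J_i$ is differentiable in $x_i$, and no structure is imposed on its dependence on $x_{-i}$. The vector $\theta_i$, for instance a price or a valuation, is known to agent $i$ only. Let $X:=\prod_iX_i$, and let $F:=\col(\nabla_{x_1}J_1,\dots,\nabla_{x_N}J_N)$ be the pseudo-gradient. Scalability is a property of a family $\cF$ of such games, in which $N$ may be unbounded.

\begin{assumption}[Uniform regularity]\label{ass}
There are $p\in\mathbb N$, $r\in(0,1]$ and $L\ge\mu>0$ such that, in every game of $\cF$:
\begin{itemize}
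\item[(a)] $X_i\subset\R^{n_i}$ is closed and convex, $n_i\le p$, and $r\BB\subseteq X_i\subseteq\BB$;
\item[(b)] $F$ is $\mu$-strongly monotone and $L$-Lipschitz on $X$, and $|F_i(x)|\le L$ on $X$;
\item[(c)] $\theta_i$ ranges over $L\BB$.
\end{itemize}
\end{assumption}

The game then has a unique NE $\xs(\theta)$, which solves the variational inequality for $F-\theta$ on $X$~\cite{fp}. By strong monotonicity, $\xs$ is $1/\mu$-Lipschitz in $\theta$.

We use two notions of scalability. In both, an algorithm may depend arbitrarily on $F$, on $X$ and on the network, and local computation is free. This freedom only strengthens a converse theorem. The first notion limits time and places no limit on messages.

\begin{definition}[Scalability in rounds]
$\cF$ is scalable in rounds if, for every $\eps>0$, there are $\Delta$ and $T$ with the following property. Every game of $\cF$ has a directed graph on $N$ vertices with in-degrees at most $\Delta$, and a possibly randomized algorithm with $T$ synchronous rounds, whose local outputs $\hat x_i$ satisfy $\E\norm{\hat x-\xs(\theta)}\le\eps$ for all $\theta$. The agents are assigned to the vertices by a uniformly random bijection, which is included in the expectation.
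\end{definition}

The second notion places no limit on time. It limits the traffic through a bottleneck between two groups $S$ and $\cI\setminus S$, while communication inside each group is free. A \emph{$(B,\eps)$-protocol for $S$} is a deterministic two-party protocol~\cite{kn} in which the groups exchange at most $B$ bits and then output strategies for their own members, with $\norm{\hat x-\xs(\theta)}\le\eps$ for all $\theta$.

\begin{definition}[Scalability in bits]
$\cF$ is scalable in bits if, for every $\eps>0$, there is $B$ such that every game of $\cF$ has a $(B,\eps)$-protocol for at least half of the $2^N$ sets $S$.
\end{definition}

Both definitions treat the network as unrelated to the costs, as in~\cite{source}. The structural property to be compared with them is the following.

\begin{definition}[Approximately aggregative games]\label{def:agg}
A map $F$ on $X$ is $(\eta,d,\beta)$-aggregative if there are $\beta$-Lipschitz maps $\phi_i:X_i\to\R^d$ with $|\phi_i|\le\beta$, and $\beta$-Lipschitz maps $G_i$ on $X_i\times\R^d$, such that for all $x\in X$
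\begin{equation}\label{eq:agg}
\norm{F(x)-\col\big(G_i(x_i,\sigma(x))\big)_{i\in\cI}}\le\eta,\qquad \sigma(x):=\frac1N\sum_{i\in\cI}\phi_i(x_i).
\end{equation}
$\cF$ is approximately aggregative if, for every $\eta>0$, there are $d$ and $\beta$ such that the pseudo-gradient of every game of $\cF$ is $(\eta,d,\beta)$-aggregative.
\end{definition}

The definition concerns the pseudo-gradient because this is what determines the NE; $G_i$ plays the role of the operator $\tilde F_i$ of~\cite{source}. The uniform bound $\beta$ prevents one from encoding the whole profile in the digits of a single real number.

\subsection{Case study: a fee on the largest deviation}\label{sec:case}

The following stylized game replaces the quadratic voltage penalty of~\cite{source} by a fee on the worst of $m$ monitored deviations. Let $X_i=[-1,1]$ and let $N$ be a multiple of $2^{m+1}$. Half of the agents are \emph{active}. They have sensitivity vectors $g_i\in\{-1,1\}^m$, with every sign vector occurring equally often. The others are \emph{passive} and have $g_i=0$. Set
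\begin{equation}\label{eq:case}
v(x):=\frac1N\sum_{i\in\cI}g_ix_i,\qquad F_i(x):=2x_i+|v(x)|_\infty,
\end{equation}
and let $J_i$ be a primitive of $F_i$ in $x_i$. Bessel's inequality gives $|v(x)|\le\norm{x}$. Hence the resulting family $\cF_m$ satisfies Assumption~\ref{ass} with $p=r=\mu=1$ and $L=3$. In \S\ref{sec:revisit} it will show that our dimension bound has the right form.

\section{Universality of aggregative equilibrium seeking}

\subsection{Algorithm description and main result}

Let $\cW=[w_{ij}]$ be a doubly stochastic weight matrix, and let $\varrho$ be the spectral norm of $\cW-1_N1_N^\top/N$. One has $\varrho<1$ on every strongly connected graph with positive weights on its edges and self-loops. Given maps $G_i$ and $\phi_i$, TRADES~\cite{source} starts from $x_i^0\in X_i$ and $z_i^0=0$, and iterates
\begin{subequations}\label{eq:trades}
\begin{align}
s_i^t&=\phi_i(x_i^t)+z_i^t,\\
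x_i^{t+1}&=x_i^t+\delta\Big(P_{X_i}\big[x_i^t-\gamma\big(G_i(x_i^t,s_i^t)-\theta_i\big)\big]-x_i^t\Big),\\
z_i^{t+1}&=\sum_{j}w_{ij}s_j^t-\phi_i(x_i^t).
\end{align}
\end{subequations}
An iteration takes one round, in which agent $j$ sends $s_j^t\in\R^d$.

\begin{theorem}\label{th:main}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{itemize}
\item[(i)] $\cF$ is scalable in rounds.
\item[(ii)] $\cF$ is scalable in bits.
\item[(iii)] $\cF$ is approximately aggregative.
\item[(iv)] For every $\eps>0$ there are $d\in\mathbb N$, $\gamma,a>0$ and $c\in(0,1)$ such that every game of $\cF$ has maps $G_i$ and $\R^d$-valued rules $\phi_i$ for which \eqref{eq:trades}, with any $\cW$ having $\varrho<1$ and with $\delta=c(1-\varrho)$, satisfies
\[
\norm{x^t-\xs(\theta)}\le 2e^{-a(1-\varrho)t}+\eps\qquad\text{for all $t$, $\theta$ and $x^0\in X$.}
\]
\end{itemize}
Moreover, let $\eps\in(0,1)$, and suppose that a game of $\cF$ has a $(B,\eps)$-protocol for at least half of the sets $S$. Then its pseudo-gradient is $(\eta,d,\beta)$-aggregative with
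\begin{equation}\label{eq:quant}
\eta\le C_1\sqrt{\eps}\,\log(2/\eps),\qquad d,\beta\le 2^{C_2(B+1)},
\end{equation}
where $C_1$ depends only on $(p,r,L)$ and $C_2$ only on $(p,r,L,\eps)$.
\end{theorem}

The hard implication is (ii)$\Rightarrow$(iii). It rests on a structure theorem that involves no game. Call a map $F$ on $X$ \emph{$(K,\eps)$-spliceable along $S$} if $X$ can be colored with $K$ colors so that any $x,x'$ of the same color satisfy
\begin{equation}\label{eq:splice}
\norm{F([x,x']_S)-[F(x),F(x')]_S}\le\eps .
\end{equation}

\begin{theorem}\label{th:splice}
Let each $X_i$ be a nonempty closed convex subset of a Euclidean unit ball of dimension at most $p$. Let $F$ be a $1$-Lipschitz map on $X$ whose blocks $F_i$ take values in Euclidean unit balls of dimension at most $p$. Let $\eps\in(0,\frac12]$, and suppose that $F$ is $(K,\eps)$-spliceable along at least half of the sets $S$. Then $F$ is $(\eta,d,\beta)$-aggregative with
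\[
\eta\le C_0\,p\,\eps\log(1/\eps),\qquad d,\beta\le(2K)^{C},
\]
where $C_0$ is an absolute constant and $C$ depends only on $(p,\eps)$.
\end{theorem}

We first deduce Theorem~\ref{th:main} from Theorem~\ref{th:splice}, and then prove the latter.

\subsection{Proof of Theorem~\ref{th:main}}

The proof is a cycle of four implications.

\medskip
\emph{1. From an aggregator to TRADES, (iii)$\Rightarrow$(iv):}
Take a representation \eqref{eq:agg} with $\eta=\min\{1,\mu\eps/5\}$ and $\beta\ge1$. Set $\gamma=\mu/L^2$ and $c=\eta/(2\beta^2)$. Write
\[
e_1^t:=\norm{x^t-\xs(\theta)},\qquad e_2^t:=\norm{s^t-1_N\otimes\sigma(x^t)}.
\]
With $\phi(x):=\col(\phi_i(x_i))_i$, we have $s^{t+1}=(\cW\otimes I_d)s^t+\phi(x^{t+1})-\phi(x^t)$. Thus the mean of the $s_i^t$ is $\sigma(x^t)$ for all $t$. Since $\norm{x^{t+1}-x^t}\le2\delta$, we get $e_2^{t+1}\le\varrho e_2^t+2\beta\delta$. Together with $e_2^0\le\beta$, this gives
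\[
\beta e_2^t\le\beta^2\varrho^t+\frac{2\beta^2\delta}{1-\varrho}=\beta^2\varrho^t+\eta .
\]
The map $x\mapsto P_X[x-\gamma(F(x)-\theta)]$ fixes $\xs(\theta)$ and has Lipschitz constant at most $\sqrt{1-\gamma\mu}\le1-\gamma\mu/2$. Replacing $F_i(x^t)$ by $G_i(x_i^t,s_i^t)$ changes its value by at most $\gamma(\eta+\beta e_2^t)$. Hence
\[
e_1^{t+1}\le(1-\delta\gamma\mu/2)\,e_1^t+\delta\gamma\,(2\eta+\beta^2\varrho^t).
\]
Summing, and using $\gamma\le1/\mu$, we obtain
\[
e_1^t\le2e^{-\delta\gamma\mu t/2}+4\eta/\mu+\gamma\eta/2\le2e^{-\delta\gamma\mu t/2}+\eps .
\]
This is (iv) with $a=c\gamma\mu/2$.

\medskip
\emph{2. From TRADES to rounds, (iv)$\Rightarrow$(i):}
There are absolute constants $\Delta$ and $\varrho_0<1$ such that, for every $N$, some graph on $N$ vertices of degree at most $\Delta$ carries a doubly stochastic matrix with $\varrho\le\varrho_0$. One can take the lazy random walk on an expander~\cite{alon}, or on the complete graph for small $N$. On this graph, (iv) gives accuracy $2\eps$ in a number of rounds independent of $N$, for every placement of the agents.

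\medskip
\emph{3. From rounds to bits, (i)$\Rightarrow$(ii):}
Fix $\eps\in(0,1)$ and an algorithm with parameters $\Delta,T$. After a projection, we may assume that its outputs lie in $X$. Each agent rounds $\theta_i$ to a $\mu\eps$-net $\Theta_i$ of $L\BB$, of size at most $q=q(p,L,\mu,\eps)$. This moves the NE by at most $\eps$, so from now on $\theta_i\in\Theta_i$. Let $k:=(\Delta+1)^T$. If $N<k^2/\eps$, the two groups exchange all their rounded data, which takes a bounded number of bits. Assume therefore that $N\ge k^2/\eps$.

For each vertex, fix an ordered list of $k$ other vertices that contains all those from which it can be reached in $T$ hops. For a fixed agent $i$, the agents that occupy the list of its vertex form a uniformly random $k$-tuple of distinct elements of $\cI\setminus\{i\}$. Let
\[
\Omega:=\{(i,\vartheta):i\in\cI,\ \vartheta\in\Theta_i\},\qquad\Omega_\theta:=\{(i,\theta_i):i\in\cI\}.
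\]
Pad all strategies with zeros to dimension $p$, and fix one of the $p$ coordinates. Define $\Psi:\Omega^{k+1}\to[-1,1]$ as follows. If $i_0,\dots,i_k$ are distinct, $\Psi((i_0,\vartheta_0),\dots,(i_k,\vartheta_k))$ is the expectation of that coordinate of $\hat x_{i_0}$, given that $i_1,\dots,i_k$ occupy the list of $i_0$, when $\theta_{i_j}=\vartheta_j$ for all $j$. This is well defined, because no other private data can reach $i_0$. Otherwise set $\Psi=0$. The quantity
\[
Z_i:=N^{-k}\sum_{\omega\in\Omega_\theta^k}\Psi((i,\theta_i),\omega)
\]
is the chosen coordinate of $\E\hat x_i$ multiplied by $\prod_{j=1}^k(1-j/N)\in[1-\eps,1]$. Collecting the $p$ coordinates, Jensen's inequality gives $\norm{Z-\xs(\theta)}\le2\eps$.

We now apply the Frieze--Kannan argument~\cite{fk} to each coordinate, with $\tau:=\eps^2/(4pq^{k+1})$. Start with the residual $\Psi$. As long as the sum of the residual over some box $R_0\times\dots\times R_k\subseteq\Omega^{k+1}$ exceeds $\tau|\Omega|^{k+1}$ in absolute value, subtract $\pm\tau$ on that box, with the sign of the sum. Each step lowers the mean square of the residual by at least $\tau^2$. The process thus stops after at most $\tau^{-2}$ boxes $R_{l0}\times\dots\times R_{lk}$, with coefficients $\tau_l=\pm\tau$. Put
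\begin{equation}\label{eq:Z}
Z_i':=\sum_l\tau_l\,\mathbf 1[(i,\theta_i)\in R_{l0}]\prod_{j=1}^k\nu_{lj},\qquad \nu_{lj}:=\frac{|R_{lj}\cap\Omega_\theta|}{N}.
\end{equation}
Test the final residual on the boxes $R^\pm\times\Omega_\theta^k$, where $R^\pm:=\{(i,\theta_i):\pm(Z_i-Z_i')>0\}$. Since $|\Omega|\le qN$, this gives $\frac1N\sum_i|Z_i-Z_i'|\le2\tau q^{k+1}$. After clipping $Z_i'$ to $[-1,1]$, the mean square error in this coordinate is at most $4\tau q^{k+1}=\eps^2/p$. Over all coordinates, the clipped vector is thus within $\eps$ of $Z$.

There are at most $pk/\tau^2$ numbers $\nu_{lj}\in[0,1]$ in total, and each is the sum of one contribution from each group. Moreover, $Z_i'$ is $(k/\tau)$-Lipschitz in these numbers for the maximum norm. The groups exchange their contributions to precision $\eps\tau/(k\sqrt p)$, rounding down, and evaluate and clip \eqref{eq:Z}. This adds an error of at most $\eps$. We have obtained a $(B,5\eps)$-protocol for every $S$, with $B$ independent of the game.

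\medskip
\emph{4. From bits to an aggregator, (ii)$\Rightarrow$(iii):}
It suffices to prove \eqref{eq:quant}. The next lemma transfers a protocol from the equilibrium map to the pseudo-gradient.

\begin{lemma}\label{lem:transfer}
If there is a $(B,\eps)$-protocol for $S$ with $\eps\in(0,1)$, then $F$ is $(2^B,12L\sqrt\eps/r)$-spliceable along $S$.
\end{lemma}

\begin{proof}
For $x\in X$, let $y:=(1-\sqrt\eps)x$ and $\theta:=F(y)$. Then $|\theta_i|\le L$ and $\xs(\theta)=y$. Color $x$ by the transcript of the protocol on $\theta$. There are at most $2^B$ colors.

Let $x,x'$ have the same color, and write $\bar y:=[y,y']_S$ and $\bar\theta:=[\theta,\theta']_S$. By the rectangle property of protocols~\cite{kn}, $\bar\theta$ produces the same transcript, and its output is the splice of the outputs on $\theta$ and $\theta'$. This output is within $\sqrt2\eps$ of $\bar y$ and within $\eps$ of $\xi:=\xs(\bar\theta)$. Hence $\norm{\xi-\bar y}\le3\eps$.

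By convexity, $\bar y_i+r\sqrt\eps\,\BB\subseteq X_i$. Markov's inequality then shows that $\xi_i$ is interior to $X_i$ for all but a fraction $9\eps/r^2$ of the agents. At interior points $F_i(\xi)=\bar\theta_i$, and elsewhere $|F_i(\xi)-\bar\theta_i|\le2L$. Therefore
\[
\norm{F(\bar y)-[F(y),F(y')]_S}\le3L\eps+6L\sqrt\eps/r .
\]
Replacing $y,y'$ by $x,x'$ changes the left-hand side by at most $(1+\sqrt2)L\sqrt\eps$.
\end{proof}

If $12\sqrt\eps/r\le\frac12$, apply Theorem~\ref{th:splice} to $F/L$, with $K=2^B$ and with $12\sqrt\eps/r$ in place of $\eps$. This gives \eqref{eq:quant}. Otherwise, \eqref{eq:quant} holds with $G_i=0$ and $\phi_i=0$ once $C_1$ is large enough.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:splice}}

We measure the distance from the graph of $F$ by a scalar function and extend it to mixed profiles. We then show that the extension is nearly determined by a few linear statistics, and recover $F$ from them. There are five steps, and we use the parameters
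\[
q:=(3/\eps)^{2p},\quad \kappa:=\eps^4/q,\quad M:=\lceil\log_2(2/\kappa)\rceil,\quad K_1:=K(\lfloor2/\eps\rfloor+1),\quad H:=2(K_1^2+1).
\]

Small populations are treated separately. If $N\le\eps^{-4}\ln(8H^2)$, let $\phi_i$ place $Nx_i$ in the $i$-th block, so that $\sigma(x)=x$, and let $G_i(x_i,s):=F_i(P_X[s])$. This representation is exact, with $d\le pN$ and $\beta=N$, and it satisfies the claimed bounds. We may therefore assume that
\begin{equation}\label{eq:large}
\zeta:=4e^{-\eps^4N}<\frac1{2H^2}\le\frac\eps2 .
\end{equation}

\medskip
\emph{1. Mixed profiles:}
Let $A_i\subseteq X_i$ be an $\eps$-net of $X_i$, and let $Y_i$ be an $\eps$-net of the unit ball in which $F_i$ takes its values. Both can be chosen with at most $(3/\eps)^p$ points, so $U_i:=A_i\times Y_i$ has at most $q$ points. For $u=(a,y)\in\prod_iU_i$, set
\[
f(u):=\norm{F(a)-y}\in[0,2].
\]
If $u$ and $u'$ differ for a fraction $t$ of the agents, then
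\begin{equation}\label{eq:holder}
|f(u)-f(u')|\le\norm{a-a'}+\norm{y-y'}\le4\sqrt t .
\end{equation}
A \emph{mixed profile} $P=(P_i)_{i\in\cI}$ consists of one probability vector on each $U_i$. We write $u\sim P$ when the $u_i$ are independent with laws $P_i$. Define
\[
h(P):=\E_{u\sim P}f(u),\qquad \ip{P}{Q}:=\frac1N\sum_{i\in\cI}P_i^\top Q_i .
\]
This inner product extends to signed vectors and induces the norm $\norm{\cdot}$. Any two mixed profiles satisfy $|P_i-Q_i|^2\le2$ for all $i$.

We record two properties of $h$. First, couple $u\sim P$ and $u'\sim Q$ optimally, agent by agent. The expected fraction of disagreements is $\frac1{2N}\sum_i|P_i-Q_i|_1\le\frac12\sqrt q\norm{P-Q}$. By \eqref{eq:holder} and Jensen's inequality,
\begin{equation}\label{eq:modulus}
\norm{P-Q}^2\le2\kappa\ \Longrightarrow\ |h(P)-h(Q)|\le4\eps .
\end{equation}
Second, under any product measure on $N$ coordinates, the points at Hamming distance at least $tN$ from an event $E$ have probability at most $e^{-t^2N}/\Pr(E)$~\cite[Prop.~2.1.1]{talagrand}. Apply this, with $t=\eps^2$, to the events that $f$ is at most, or at least, a median. By \eqref{eq:holder}, $f$ is within $4\eps$ of the median except with probability $\zeta$. The mean is then within $4\eps+2\zeta\le5\eps$ of the median. Thus, for every $P$,
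\begin{equation}\label{eq:conc}
\Pr_{u\sim P}\big(|f(u)-h(P)|>9\eps\big)\le\zeta .
\end{equation}

\medskip
\emph{2. Random splices act as midpoints:}
This is the only step that uses the hypothesis \eqref{eq:splice}.

\begin{lemma}\label{lem:color}
For any mixed profiles $P^1,\dots,P^H$, the indices can be colored with $K_1$ colors so that, whenever $j$ and $l$ have the same color,
\[
\big|h\big(\tfrac12(P^j+P^l)\big)-h(P^j)\big|\le20\eps .
\]
\end{lemma}

\begin{proof}
Draw independently a uniformly random set $S$ and samples $u^j=(a^j,y^j)\sim P^j$. Then $u^{jl}:=[u^j,u^l]_S\sim\frac12(P^j+P^l)$ for all $j,l$, including $j=l$. By \eqref{eq:large} and \eqref{eq:conc}, with probability greater than $\frac12$ we have
\begin{equation}\label{eq:good}
\big|f(u^{jl})-h\big(\tfrac12(P^j+P^l)\big)\big|\le9\eps\qquad\text{for all }j,l.
\end{equation}
We can therefore fix an outcome in which \eqref{eq:good} holds and $F$ is $(K,\eps)$-spliceable along $S$. Set
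\[
b_j:=\norm{[F(a^j)-y^j,0]_S},\qquad c_j:=\norm{[0,F(a^j)-y^j]_S}\in[0,2].
\]
Color $j$ by the pair consisting of the color of $a^j$ and the integer $\lfloor c_j/\eps\rfloor$. Suppose that $j$ and $l$ have the same color. By \eqref{eq:splice}, $f(u^{jl})$ is within $\eps$ of $(b_j^2+c_l^2)^{1/2}$. The latter is within $\eps$ of $(b_j^2+c_j^2)^{1/2}=f(u^{jj})$. Two applications of \eqref{eq:good} finish the proof.
\end{proof}

\medskip
\emph{3. A few linear statistics determine $h$:}
The next lemma is the core of the argument.

\begin{lemma}\label{lem:stat}
There is a set $\cV$ of at most $MK_1^2$ differences of mixed profiles such that, for all mixed profiles $P$ and $Q$,
\begin{equation}\label{eq:stat}
|\ip{P-Q}{w}|\le\kappa\ \text{ for all }w\in\cV\ \Longrightarrow\ |h(P)-h(Q)|\le(4+40M)\eps .
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta_j:=(4+40j)\eps$. We construct sets $\cV_j$ of at most $jK_1^2$ differences such that
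\begin{equation}\label{eq:ind}
\norm{P-Q}^2\le\kappa(1+2^j)\ \text{ and }\ |\ip{P-Q}{w}|\le\kappa\ \ \forall w\in\cV_j\ \Longrightarrow\ |h(P)-h(Q)|\le\eta_j .
\end{equation}
For $j=0$ take $\cV_0=\emptyset$ and use \eqref{eq:modulus}. Given $\cV_j$, select pairs $(P^l,Q^l)$, $l=1,2,\dots$, for as long as possible, so that $w^l:=P^l-Q^l$ satisfies
\begin{gather*}
\norm{w^l}^2\le\kappa(1+2^{j+1}),\qquad h(P^l)-h(Q^l)>\eta_{j+1},\\
|\ip{w^l}{w}|\le\kappa\quad\text{for all }w\in\cV_j\cup\{w^1,\dots,w^{l-1}\}.
\end{gather*}
Suppose that $K_1^2+1$ pairs have been selected. Apply Lemma~\ref{lem:color} to their $H$ members. By the pigeonhole principle, there are $l\ne l'$ such that $P^l,P^{l'}$ share a color and $Q^l,Q^{l'}$ share a color. The midpoints $\bar P:=\frac12(P^l+P^{l'})$ and $\bar Q:=\frac12(Q^l+Q^{l'})$ then satisfy
\[
h(\bar P)-h(\bar Q)>\eta_{j+1}-40\eps=\eta_j .
\]
Their difference is $\frac12(w^l+w^{l'})$. Hence $|\ip{\bar P-\bar Q}{w}|\le\kappa$ for all $w\in\cV_j$, and
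\[
\norm{\bar P-\bar Q}^2\le\tfrac14\big(2\kappa(1+2^{j+1})+2\kappa\big)=\kappa(1+2^j).
\]
This contradicts \eqref{eq:ind}. The selection thus stops after at most $K_1^2$ pairs. Let $\cV_{j+1}$ consist of $\cV_j$ and the selected vectors $w^l$. A pair violating \eqref{eq:ind} at level $j+1$ could be selected next, possibly after exchanging $P$ and $Q$, so no such pair exists.

Finally, $\kappa(1+2^M)\ge2$, so the norm condition holds for all pairs at level $M$. Take $\cV:=\cV_M$.
\end{proof}

If $\cV$ is empty, we replace it by $\{0\}$. Every $w\in\cV$ has entries in $[-1,1]$ and blocks with $|w_i|^2\le2$.

\medskip
\emph{4. A short list of response rules:}
The statistics in $\cV$ involve the values $y_i$ as well as the strategies. We now eliminate the former. For $x_i\in X_i$, define a probability vector on $A_i$ by
\[
\lambda_i(a\mid x_i):=\frac{(2\eps-|x_i-a|)_+}{\sum_{a'\in A_i}(2\eps-|x_i-a'|)_+}.
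\]
It is supported within distance $2\eps$ of $x_i$. The denominator is at least $\eps$, so $x_i\mapsto\lambda_i(\cdot\mid x_i)$ is $(2q/\eps)$-Lipschitz into $\ell_1$.

A \emph{response rule} $\pi$ specifies a probability vector $\pi_i(\cdot\mid a)$ on $Y_i$ for every $i\in\cI$ and $a\in A_i$. Together with $x\in X$, it defines the mixed profile
\[
P(x,\pi)_i(a,y):=\lambda_i(a\mid x_i)\,\pi_i(y\mid a).
\]
Let $\pi^x$ be the rule for which every $\pi_i^x(\cdot\mid a)$ is concentrated on a point of $Y_i$ nearest to $F_i(x)$. Since $F$ is $1$-Lipschitz,
\begin{equation}\label{eq:true}
h(P(x,\pi^x))\le3\eps .
\end{equation}
Say that $\pi$ \emph{fits} $x$ if $|\ip{P(x,\pi^x)-P(x,\pi)}{w}|\le\kappa/2$ for all $w\in\cV$. The following is a boosting argument in the style of~\cite{ttv}.

\begin{lemma}\label{lem:rules}
There is a set $\Pi$ of at most $(2|\cV|+1)^{16/\kappa^2}$ response rules such that every $x\in X$ is fitted by some $\pi\in\Pi$.
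\end{lemma}

\begin{proof}
For $w\in\cV\cup(-\cV)$, the \emph{$w$-update} of $\pi$ replaces every $\pi_i(\cdot\mid a)$ by the Euclidean projection of $\pi_i(\cdot\mid a)+\frac\kappa4w_i(a,\cdot)$ onto the probability simplex. This operation does not depend on $x$. Let $\Pi$ contain all rules obtained from the uniform rule by at most $16/\kappa^2$ updates. Its size is as claimed.

Fix $x$ and consider the potential
\[
D(\pi):=\frac1N\sum_{i\in\cI}\sum_{a\in A_i}\lambda_i(a\mid x_i)\,\big|\pi_i(\cdot\mid a)-\pi_i^x(\cdot\mid a)\big|^2\in[0,2].
\]
If $\pi$ does not fit $x$, some $w\in\cV\cup(-\cV)$ satisfies $\ip{P(x,\pi^x)-P(x,\pi)}{w}>\kappa/2$. Projections are nonexpansive and $|w_i|^2\le2$, so the $w$-update $\pi'$ satisfies
\[
D(\pi')\le D(\pi)-\frac\kappa2\ip{P(x,\pi^x)-P(x,\pi)}{w}+\frac{\kappa^2}8\le D(\pi)-\frac{\kappa^2}8 .
\]
Starting from the uniform rule, we thus reach a fitting rule after at most $16/\kappa^2$ updates.
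\end{proof}

\medskip
\emph{5. The aggregator:}
Let $d:=|\Pi||\cV|$. Define the coordinate of $\phi_i$ indexed by $(\pi,w)\in\Pi\times\cV$, and the mean response under $\pi$, by
\[
\phi_i^{\pi,w}(x_i):=\sum_{a,y}\lambda_i(a\mid x_i)\pi_i(y\mid a)\,w_i(a,y),\qquad
\bar y_i^\pi(x_i):=\sum_{a,y}\lambda_i(a\mid x_i)\pi_i(y\mid a)\,y .
\]
Both depend on $x_i$ only, are bounded by $1$, and are $(2q/\eps)$-Lipschitz. The aggregator has coordinates $\sigma^{\pi,w}(x)=\ip{P(x,\pi)}{w}$.

For $\pi\in\Pi$, let $\Sigma_\pi:=\{\sigma(x'):x'\in X,\ \pi\text{ fits }x'\}$. For $s\in\R^d$, put
\[
\chi_\pi(s):=\big(\kappa/2-\mathrm{dist}_\infty(s,\Sigma_\pi)\big)_+,\qquad
\alpha_\pi(s):=\frac{\chi_\pi(s)}{\max\{\kappa/2,\ \sum_{\pi'\in\Pi}\chi_{\pi'}(s)\}},
\]
where the distance is taken in the maximum norm and $\chi_\pi=0$ if $\Sigma_\pi$ is empty. Finally, define
\[
G_i(x_i,s):=\sum_{\pi\in\Pi}\alpha_\pi(s)\,\bar y_i^\pi(x_i).
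\]

Fix $x\in X$. By Lemma~\ref{lem:rules}, $\chi_\pi(\sigma(x))=\kappa/2$ for some $\pi$, so the weights $\alpha_\pi(\sigma(x))$ sum to one. Let $\pi$ have positive weight. Then $\pi$ fits some $x'$ with $|\sigma(x)-\sigma(x')|_\infty<\kappa/2$. For every $w\in\cV$,
\[
|\ip{P(x,\pi)-P(x',\pi^{x'})}{w}|\le|\sigma^{\pi,w}(x)-\sigma^{\pi,w}(x')|+|\ip{P(x',\pi)-P(x',\pi^{x'})}{w}|\le\kappa .
\]
Lemma~\ref{lem:stat} and \eqref{eq:true} give $h(P(x,\pi))\le(7+40M)\eps$. For $(a,y)\sim P(x,\pi)$ we have $\norm{F(x)-F(a)}\le2\eps$. Jensen's inequality therefore yields
\[
\norm{F(x)-\col(\bar y_i^\pi(x_i))_i}\le\E\norm{F(x)-y}\le(9+40M)\eps .
\]
Averaging over $\pi$ proves \eqref{eq:agg} with $\eta=(9+40M)\eps\le C_0\,p\,\eps\log(1/\eps)$.

It remains to bound the constants. We have $|\phi_i|\le\sqrt d$, and $\phi_i$ is $(2q\sqrt d/\eps)$-Lipschitz. The map $s\mapsto(\alpha_\pi(s))_\pi$ is $(4|\Pi|/\kappa)$-Lipschitz into $\ell_1$, so $G_i$ is $(2q/\eps+4|\Pi|/\kappa)$-Lipschitz. Since $|\cV|\le MK_1^2$ and $K_1\le3K/\eps$, all these numbers, and $d$, are at most $(2K)^{C}$ for some $C=C(p,\eps)$.\hfill$\square$

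\medskip
Theorem~\ref{th:splice} also applies to problems other than \eqref{eq:game}. Consider any Lipschitz solution map $\theta\mapsto\xs(\theta)$ whose private data and local solutions lie in balls of bounded radius and dimension. By the rectangle property, a $(B,\eps)$-protocol for $S$ makes this map $(2^B,3\eps)$-spliceable along $S$. After rescaling, the theorem shows that protocols for half of the sets $S$ can be replaced by a single average of functions of the private data, at accuracy $O(\eps\log(1/\eps))$. Monotonicity plays no role in this statement.

\section{Largest-deviation example revisited}\label{sec:revisit}

We now show that the exponential dependence on $B$ in \eqref{eq:quant} cannot be removed, even if $\beta$ is allowed to be arbitrarily large.

\begin{proposition}\label{prop:exp}
Let $m\ge16$, and consider the family $\cF_m$ of \S\ref{sec:case}.
\begin{itemize}
\item[(a)] For every $\eps\in(0,1)$, every game of $\cF_m$ has a $(B,\eps)$-protocol for every $S$, with $B\le C_\eps\log m$ and $C_\eps$ depending only on $\eps$.
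\item[(b)] If the pseudo-gradients of all games of $\cF_m$ are $(1/50,d,\beta)$-aggregative, then $d>m/100$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The contribution of either group to $v(x)$ has Euclidean norm at most one. It therefore has at most $\tau^{-2}$ entries of magnitude greater than $\tau$. Each group sends the positions of these entries and their values to precision $\tau$. This takes $O(\tau^{-2}\log(m/\tau))$ bits, and lets every agent evaluate $F_i(x)$ to within $\tau$. With these evaluations, the projected pseudo-gradient iteration with stepsize $1/9$ has error at most $2(17/18)^t+2\tau$ after $t$ steps. Take $\tau=\eps/4$ and $t=O(\log(2/\eps))$.

(b) Let $\eta=1/50$ and suppose that $d\le m/100$. Below, $o(1)$ refers to $N\to\infty$ with $m$ and $\beta$ fixed. For an active agent $i$, set $\psi_i:=\frac12(\phi_i(1)-\phi_i(-1))\in\R^d$. Let $\nu\in X$ vanish on the passive agents and satisfy $\sum_{i\text{ active}}\nu_i\psi_i=0$.

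Draw profiles $x$ and $x'$ that vanish on the passive agents and have independent active entries in $\{-1,1\}$, with means $\nu_i$ and $0$ respectively. Then $\E\sigma(x)=\E\sigma(x')$, $\E v(x)=v(\nu)$ and $\E v(x')=0$. All four random vectors have total variance $O(1/N)$, uniformly in $\nu$. Hence there is an outcome with
\[
|\sigma(x)-\sigma(x')|+|v(x)-v(\nu)|+|v(x')|=o(1).
\]
For every passive agent, $F_i(x)-F_i(x')=|v(\nu)|_\infty+o(1)$, whereas $G_i(0,\sigma(x))-G_i(0,\sigma(x'))=o(1)$. Half of the agents are passive, so \eqref{eq:agg} gives
\[
|v(\nu)|_\infty\le2\sqrt2\,\eta+o(1)\le3\eta
\]
for large $N$ and all such $\nu$. By linear programming duality, for every $j\le m$ there is then $\xi_j\in\R^d$ with
\[
\frac1N\sum_{i\text{ active}}|g_{ij}-\psi_i^\top\xi_j|\le3\eta .
\]
Put $\hat g_{ij}:=1$ if $\psi_i^\top\xi_j\ge0$, and $\hat g_{ij}:=-1$ otherwise. Each disagreement $\hat g_{ij}\ne g_{ij}$ contributes at least one to the sum. Thus, among the pairs $(i,j)$ with $i$ active, the fraction of disagreements is at most $6\eta<1/8$.

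We conclude by counting sign patterns, a standard device for rigidity and width bounds (cf.~\cite{malykhin}). Homogeneous half-spaces of $\R^d$ have VC dimension $d$. By Sauer's lemma~\cite{sauer}, the vectors $\hat g_i\in\{-1,1\}^m$ take at most $(em/d)^d\le e^{0.06m}$ values. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of all sign vectors. Since $e^{0.06m-m/8}<\frac12$, more than half of the active agents have $g_i$ at distance greater than $m/4$ from $\hat g_i$. The fraction of disagreements then exceeds $1/8$, a contradiction.
\end{proof}

Nonlinear aggregation rules are also indispensable in Theorem~\ref{th:main}. On $X_i=[-1,1]$ with $N$ even, the map $F_i(x)=2x_i+\frac1N\sum_j|x_j|$ is exactly aggregative with $d=1$. Compare the zero profile with a profile $x$ that has independent random signs on half of the agents and zeros elsewhere. If the rules $\phi_i$ are affine, then $\E|\sigma(x)-\sigma(0)|^2\le\beta^2/N$. Yet $F_i(x)-F_i(0)=\frac12$ for each of the $N/2$ agents that play zero. For fixed $\beta$ and large $N$, affine rules therefore leave an error greater than $1/6$ in \eqref{eq:agg}, whatever their dimension.

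\section{Conclusion}

For uniformly regular, strongly monotone games on networks unrelated to the costs, scalability in rounds and scalability in bits are the same property. Both hold exactly when the games are uniform limits of generalized aggregative ones, in the sense of Definition~\ref{def:agg}. In that case TRADES, with suitable aggregation rules, reaches every accuracy at a linear rate that depends on the network only through its spectral gap.

The result concerns a prescribed root-mean-square accuracy, and the dimension of the aggregator may grow as the error shrinks. The rules are shown to exist, but we give no efficient way to find them. We also leave open which games become scalable in bits when the two groups share a random source.

\end{document}
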